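\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{The Spectral Edge of the Gini Correlation Matrix of Independent Variables, without Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pair of variables has two Gini correlations, so the sample Gini correlation matrix is not symmetric and has complex eigenvalues. We determine the outer edge of its spectrum for $p$ independent variables and $n$ observations, when $p/n\to c\in(0,\infty)$. The edge is an explicit ellipse. Its foci are the Marchenko--Pastur endpoints, and its size is set by one statistic, the average ratio of the sample variance to the squared Gini mean difference. Up to a vanishing relative error, and with probability tending to one, the ellipse contains all nontrivial eigenvalues and each of its boundary points is approached by an eigenvalue. This holds for every common continuous marginal distribution, with no condition on moments, tails or smoothness. It holds for unequal marginals if no single variable dominates the average. The existence of eigenvalues at the edge is deduced from a theorem of Cartan on zero-free holomorphic functions, with no estimate of small singular values. For a fixed number of additional dependent variables with finite means, independent of the others, we also find the threshold at which outliers appear.

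\medskip
\noindent{\bf Keywords:} Gini correlation; Heavy tails; High dimension; Non-Hermitian random matrix; Spectral radius; Cartan's theorem
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ have finite means and continuous distribution functions $F$ and $G$. Schechtman and Yitzhaki (\cite{SY87}) measured their dependence by the two Gini correlations
\[
\gamma(X,Y)=\frac{\mathrm{cov}(X,G(Y))}{\mathrm{cov}(X,F(X))},\qquad
\gamma(Y,X)=\frac{\mathrm{cov}(Y,F(X))}{\mathrm{cov}(Y,G(Y))}.
\]
These coefficients exist without a variance, and they need not agree. Sang, Dang and Zhao (\cite{SDZ}) proposed jackknife empirical likelihood procedures for them and for their difference, for one pair of variables with finite second moments. In gene network inference (\cite{MW12}) and in Gini principal component analysis (\cite{CMO21}), one works with a whole matrix of such coefficients. Before interpreting its eigenvalues, one has to know how far noise alone can push them. The answer is needed most for heavy-tailed data, which are the reason for using the Gini correlation.

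For the sample covariance matrix of standardized independent variables with $p/n\to c$, the largest eigenvalue tends to $(1+\sqrt c)^2$ under a fourth moment (\cite{YBK88}). It is almost surely unbounded without one (\cite{BSY88}). The Pearson correlation matrix tolerates heavier tails (\cite{HM18}), but its limiting spectrum changes when the tail index is below two (\cite{HY22}). The Spearman matrix is distribution-free and obeys the Marchenko--Pastur law (\cite{BZ08}). All of these matrices are symmetric.

The closest non-symmetric model is the product of two correlated rectangular Gaussian matrices. Vinayak and Benet (\cite{VB14}) found that its eigenvalues occupy a shifted ellipse, and Akemann, Byun and Kang (\cite{ABK21}) proved the limit law for complex entries. Our ellipse is a rescaling of theirs. Bhattacharjee, Bose and Dey (\cite{BBD21}) obtained the limiting mixed moments when the entries have moments of all orders. For square matrices with i.i.d.\ entries of finite variance, Bordenave, Chafa\"i and Garc\'ia-Zelada (\cite{BCG22}) excluded outliers by showing that the normalized characteristic polynomial has a zero-free limit. Their method has been applied to the Gaussian elliptic ensemble (\cite{FG23}) and to square matrices with independent self-normalized rows (\cite{FHH26}). These results do not cover the Gini matrix. Each of its rows depends on the corresponding column, ranking makes the observations dependent, and an arbitrary marginal distribution need not belong to any domain of attraction.

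In this paper we locate the edge of the spectrum for independent variables with any common continuous distribution. To our knowledge this was not known even for normal data. One formula, computed from the sample, covers all cases, although the spectral radius may stay bounded or grow like a power of $n$.

To exclude outliers we follow the strategy of \cite{BCG22}. Tightness comes from an exact orthogonal expansion in Laguerre polynomials. This expansion builds on the formula for the expected characteristic polynomial of a sum of rank-one matrices (\cite{MSS15}), and it plays the role of the Hermite identity in \cite{FG23}.

The harder half is to show that the eigenvalues reach the ellipse. Such lower bounds are usually read off a limit law for the bulk, as in \cite{BCG22}, and that requires control of small singular values (\cite{TV10}). We take a different route. Reshuffling one variable in three separate groups gives eight characteristic polynomials with a linear relation. If all eight are zero-free near a boundary point, a theorem of Cartan (\cite{Cartan}) bounds one of their ratios. A count of non-backtracking words, in the spirit of \cite{FS10}, shows that the Taylor coefficients of that ratio are too irregular for such a bound.

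Section 2 states the results for independent variables. Section 3 adds a block of dependent variables. Section 4 lists what remains open, and the Appendix contains the proofs.

\section{The spectral edge for independent variables}

Let $(X_{ij})$ be an $n\times p$ data matrix without ties in any column. The sample Gini correlation matrix $\hat\Gamma$ has entries
\[
\hat\gamma_{jk}=\frac{\sum_{i<i'}(X_{ij}-X_{i'j})\sgn(X_{ik}-X_{i'k})}{\sum_{i<i'}|X_{ij}-X_{i'j}|},\qquad 1\le j,k\le p.
\]
Put $N=n-1$ and $q=\min(p,N)$. The rank of $\hat\Gamma$ is at most $q$. We discard $p-q$ zero eigenvalues and call the other $q$ eigenvalues \emph{nontrivial}.

Let $S_j^2$ be the unbiased sample variance of column $j$, and let $G_j=\binom n2^{-1}\sum_{i<i'}|X_{ij}-X_{i'j}|$ be its Gini mean difference. Define
\[
\kappa_j=\frac{4(n+1)}{3n}\,\frac{S_j^2}{G_j^2},\qquad \bk=\frac1p\sum_{j=1}^p\kappa_j .
\]
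We shall see that $1\le\kappa_j\le(n+1)/3$. For $\kappa\ge1$, let $\mathcal E(c,\kappa)$ be the convex hull of the curve
\[
\Big\{1+c+\sqrt{c\kappa}\,e^{i\theta}+\sqrt{c/\kappa}\,e^{-i\theta}:\ 0\le\theta<2\pi\Big\}.
\]
This is a filled ellipse with foci $(1\pm\sqrt c)^2$. For $\kappa=1$ it is the segment between the foci.

\subsection{General marginal distributions}

\begin{theorem}\label{edge}
Let the columns be independent. Let each be an i.i.d.\ sample from a continuous distribution, which may depend on $j$ and $n$. Assume that $p/n\to c\in(0,\infty)$ and
\begin{equation}\label{cond}
\frac{\max_j\kappa_j}{\sum_j\kappa_j}\to0\quad\text{in probability}.
\end{equation}
Then, for every $\varepsilon>0$, the following hold with probability tending to one.

(a) Every nontrivial eigenvalue of $\hat\Gamma$ is within $\varepsilon\sqrt{\bk}$ of $\mathcal E(c,\bk)$.

(b) Every boundary point of $\mathcal E(c,\bk)$ is within $\varepsilon\sqrt{\bk}$ of a nontrivial eigenvalue.
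\end{theorem}

The diameter of the ellipse has order $\sqrt{\bk}$, so $\varepsilon$ is a relative error. One may replace $c$ by $p/n$. Both the ellipse and the ratio in (\ref{cond}) are then observable.

\subsection{A common marginal distribution}

Condition (\ref{cond}) is automatic when all variables have the same distribution. Write $\mathrm{spr}$ for the spectral radius.

\begin{theorem}\label{common}
Let the $X_{ij}$ be i.i.d.\ from a fixed continuous distribution $F$, and let $p/n\to c\in(0,\infty)$. Then (\ref{cond}) holds, and hence so do (a) and (b). Moreover, in probability, $\bk/\E\bk\to1$ and
\begin{equation}\label{radius}
\frac{\mathrm{spr}(\hat\Gamma)}{\big(1+\sqrt{c\bk}\big)\big(1+\sqrt{c/\bk}\big)}\to1 .
\end{equation}
If $F$ has infinite variance, then $\bk\to\infty$ in probability. Otherwise $\bk$ converges in probability to
\[
\kappa_F=\frac{4\Var(X)}{3(\E|X-X'|)^2}=\frac1{\mathrm{corr}^2(X,F(X))},
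\]
where $X,X'$ are independent with distribution $F$. If $\Pb(|X|>t)\asymp t^{-\alpha}$ with $1<\alpha<2$, then $\E\bk\asymp n^{2-\alpha}$.
\end{theorem}

Thus the spectral radius is bounded in probability exactly when the variance is finite. For the power tails in the last statement it has order $n^{1-\alpha/2}$. Locations and scales may differ between the variables, since they affect neither $\hat\Gamma$ nor $\kappa_j$.

\begin{remark}\rm
The constant $\kappa_F$ equals $1$, $\pi/3$ and $4/3$ for the uniform, normal and exponential distributions. Given the order statistics, the difference $\hat\gamma_{jk}-\hat\gamma_{kj}$ studied in \cite{SDZ} has variance $(\kappa_j+\kappa_k-2)/N$ under independence. These small differences accumulate. Under finite variance, the largest imaginary part of an eigenvalue tends to $\sqrt{c\kappa_F}-\sqrt{c/\kappa_F}$, which is zero only for uniform marginals.
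\end{remark}

\begin{remark}\rm
Symmetrizing $\hat\Gamma$ can destroy its stability. Suppose that $F$ has finite variance and $t^4\Pb(|X|>t)\to\infty$, as for Student's $t_3$. Then $\max_{i,j}|X_{ij}|/\sqrt n\to\infty$ in probability, while $\max_jn^{-1}\sum_i|X_{ij}|=O_p(1)$ by Chebyshev's inequality. Hence $\max_j\kappa_j\to\infty$. Condition on the order statistics and take the maximizing $j$. The off-diagonal entries of row $j$ are independent, with variance $\kappa_j/N$ and, by Lemma \ref{perm}, bounded kurtosis. So this row has squared norm about $c\kappa_j$, whereas column $j$ has norm $O_p(1)$. The operator norms of $\hat\Gamma$ and $(\hat\Gamma+\hat\Gamma^T)/2$ therefore diverge, although $\mathrm{spr}(\hat\Gamma)$ converges. A different benefit of asymmetry is described in \cite{CCF21}.
\end{remark}

\section{Outliers produced by dependent variables}

We now append $d$ columns to the data, with $d$ fixed. Their rows are i.i.d.\ from a fixed $d$-variate distribution with continuous marginals and finite means, and they are independent of the first $p$ columns. Let $\Gamma_0$ be their population Gini correlation matrix, with eigenvalues $\ell_1,\dots,\ell_d\in\mathbb C$. Let $\hat\Gamma^+$ be the sample Gini correlation matrix of all $p+d$ variables.

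\begin{theorem}\label{spike}
Let the first $p$ columns satisfy the assumptions of Theorem \ref{edge}.

(a) Suppose that $\bk\to\kappa<\infty$ in probability. List, with multiplicity, the nonzero numbers
\[
\ell_i+\frac{c\,\ell_i}{\ell_i-1}\qquad\text{for which}\qquad|\ell_i-1|>\sqrt{c\kappa}.
\]
Let $\varepsilon>0$ be sufficiently small. With probability tending to one, the number of eigenvalues of $\hat\Gamma^+$ at distance more than $\varepsilon$ from $\mathcal E(c,\kappa)\cup\{0\}$ equals the length of the list. Suitably ordered, these eigenvalues converge in probability to the listed numbers.

(b) Suppose that $\bk\to\infty$ in probability. Then, for every $\varepsilon>0$, all eigenvalues of $\hat\Gamma^+$ are within $\varepsilon\sqrt{\bk}$ of $\mathcal E(c,\bk)$ with probability tending to one.
\end{theorem}

The map in (a) is the one known for spiked covariance matrices (\cite{BS06}). Here it acts on complex numbers, and the threshold is $\sqrt{c\kappa}$ in place of $\sqrt c$. The theorem also bears on the equality of the two Gini correlations. If they agree for every pair in the block, then $\Gamma_0$ is symmetric and all limiting outliers are real. In this model, a non-real limiting outlier therefore shows that equality fails for some pair.

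\section{Conclusion}

For independent variables with a common continuous distribution, the single statistic $\bk$ determines the outer edge of the spectrum of the sample Gini correlation matrix, however heavy the tails. The results are of first order and concern only the edge. Three questions remain.
\begin{itemize}
\item Find the fluctuations of the extreme eigenvalues. Rejecting independence when a nontrivial eigenvalue leaves the enlarged ellipse gives a test of asymptotic size zero. An asymptotic test of prescribed size needs more.
\item Describe the eigenvalues inside the ellipse when the variance is infinite.
\item Allow the number of dependent variables to grow with $n$.
\end{itemize}

\section{Appendix}

We write $(a)_k=a(a-1)\cdots(a-k+1)$, and $C$ denotes a constant that may change from line to line. Let $V\subset\mathbb R^n$ be the space of vectors with coordinate sum zero, and let $P$ be the orthogonal projection onto $V$. Matrix norms are Frobenius norms. A pair $(a,b)$ of unit vectors in $V$ is \emph{admissible} if $\|b\|_\infty^2\le3/n$.

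Let $y_j$ be the centered rank vector of column $j$, scaled to have norm one. Let $x_j$ be the centered column, scaled so that $x_j\cdot y_j=1$. A direct computation gives
\[
\hat\gamma_{jk}=x_j\cdot y_k,\qquad \|x_j\|^2=\kappa_j\ge1,\qquad \|y_j\|_\infty^2\le3/n .
\]
Thus $(a_j,y_j)$ is admissible, where $a_j=x_j/\sqrt{\kappa_j}$. Regard $A_j=y_jx_j^T$ and $\mathcal A=\sum_jA_j$ as operators on $V$, and put $\tilde A_j=A_j-P/N$. The nontrivial eigenvalues are the zeros of the monic polynomial
\[
f(z)=z^{q-p}\det(z-\hat\Gamma)=z^{q-N}\det(z-\mathcal A).
\]

\medskip\noindent\textbf{Proof of Theorem \ref{edge}}

Put
\[
\omega_j=\frac{\kappa_j}{p\bk},\qquad \omega=\max_j\omega_j\ge\frac1p,\qquad \rho=\sqrt{p\bk/N},\qquad M=\lfloor\log^2(1/\omega)\rfloor .
\]
We condition on the order statistics of all columns. The pairs $(x_j,y_j)$ are then obtained from fixed pairs by independent uniform permutations of the coordinates. By (\ref{cond}), it suffices to prove the theorem for every deterministic sequence of order statistics with $\omega\to0$. We use the change of variable
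\begin{equation}\label{zn}
z_n(u)=\frac\rho u+1+\frac{p-3}N+\frac{(p-2)(N-1)}{N^2}\,\frac u\rho .
\end{equation}
Uniformly for $0<|u|\le2$,
\begin{equation}\label{zapprox}
z_n(u)=\sqrt{c\bk}\,u^{-1}+1+c+\sqrt{c/\bk}\,u+o\big(\sqrt{\bk}/|u|\big).
\end{equation}
So the unit disc corresponds asymptotically to the exterior of the ellipse.

\begin{lemma}\label{perm}
Let $(a,b)$ be admissible, let $t=a\cdot b$, and let $\pi$ be a uniform permutation of the coordinates.

(i) $\|a\cdot b^\pi\|_{L^s}\le C\sqrt{s/n}$ for all $s\ge1$.

(ii) The matrix $Z=b^\pi(a^\pi)^T-tP/N$ is centered. The tensor $\E Z_{ij}Z_{kl}$ is obtained by applying $P$ in each index to
\begin{equation}\label{cov}
c_1\delta_{ik}\delta_{jl}+c_2\delta_{il}\delta_{jk}+c_3\delta_{ij}\delta_{kl}+c_4\mathbf 1\{i=j=k=l\},
\end{equation}
where, uniformly in $(a,b)$,
\[
c_1=n^{-2}+O(n^{-3}),\quad c_2=t^2n^{-2}+O(n^{-3}),\quad c_3=O(n^{-3}),\quad c_4=O(n^{-2}).
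\]
\end{lemma}

\pf (i) Reveal $\pi(1),\pi(2),\dots$ in turn. The $i$th martingale increment is at most $2\|b\|_\infty|a_i-\bar a_{>i}|$ in modulus, where $\bar a_{>i}$ is the mean of $a_{i+1},\dots,a_n$. Helmert's identity gives $\sum_{i<n}(a_i-\bar a_{>i})^2\le2$. Apply Azuma's inequality.

(ii) The mean of $b^\pi(a^\pi)^T$ is permutation invariant, with zero row sums and trace $t$, so it is $tP/N$. The moment $\E b_{\pi(i)}a_{\pi(j)}b_{\pi(k)}a_{\pi(l)}$ depends only on the partition $\sigma$ that records which indices coincide. Call it $\mu_\sigma$, and let $|\sigma|$ be the number of blocks. By inclusion and exclusion, $(n)_{|\sigma|}\mu_\sigma$ is a fixed linear combination of products of sums $\sum_ia_i^rb_i^s$ with $r+s\ge1$. These sums have modulus at most one, so $\mu_\sigma=O(n^{-|\sigma|})$.

Let $\theta=\sum_ia_i^2b_i^2\le3/n$. Then $\mu_\sigma$ equals $\theta/n$ for the one-block partition, $(1-\theta)/(n)_2$ for $ik|jl$, and $(t^2-\theta)/(n)_2$ for the other two pairings. By M\"obius inversion the moment is $\sum_\sigma c_\sigma\delta_\sigma$. Here $\delta_\sigma$ indicates that the indices are constant on the blocks of $\sigma$, and $c_\sigma-\mu_\sigma$ is a fixed linear combination of the values of $\mu$ at strict refinements of $\sigma$. Applying $P$ in each index preserves the moment and annihilates every $\delta_\sigma$ that has a singleton block. Finally, centering subtracts $t^2/N^2$ from the coefficient of $\delta_{ij}\delta_{kl}$.\epf

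Let $D(B_1,\dots,B_k)$ be the coefficient of $t_1\cdots t_k$ in $\det(I+\sum_jt_jB_j)$. In any orthonormal basis,
\begin{equation}\label{D}
D(B_1,\dots,B_k)=\sum_{i_1,\dots,i_k\text{ distinct}}\ \sum_{\sigma\in S_k}\sgn(\sigma)\prod_{j=1}^k(B_j)_{i_ji_{\sigma(j)}}.
\end{equation}
For operators on $V$ the value is the same on $V$ and on $\mathbb R^n$, and $D(B_1,\dots,B_k,P)=(N-k)D(B_1,\dots,B_k)$.

\begin{lemma}\label{disc}
Let $Z_1,\dots,Z_k$, $k\le N$, be independent matrices as in Lemma \ref{perm}, possibly built from different admissible pairs. Then
\[
\E D(Z_1,\dots,Z_k)^2\le C(k+1)^C\,k!\,(N)_kN^{-2k}.
\]
\end{lemma}

\pf For a real matrix $B$, let $B_0$ be its orthogonal projection onto the traceless operators on $V$. This projection commutes with transposition, so it does not increase $\|B\|^2+t^2\langle B,B^T\rangle$. Also
\[
\sum_i(B_0)_{ii}^2\le\sum_i(PBP)_{ii}^2\le2\sum_iB_{ii}^2+C\|B\|^2/n.
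\]
Since $\langle Z,B\rangle=\langle Z,B_0\rangle$, Lemma \ref{perm} gives
\[
\E\langle Z,B\rangle^2\le n^{-2}\Big[(1+C/n)\|B\|^2+t^2\langle B,B^T\rangle+C\sum_iB_{ii}^2\Big].
\]
The right side is the variance of $\langle H,B\rangle$ for a centered Gaussian matrix $H$. In this matrix $H_{il}$ is correlated only with itself and $H_{li}$. The off-diagonal variance is $v=(1+C/n)n^{-2}$, and the diagonal variance is at most $Lv$ for an absolute integer $L\ge2$. As $D$ is multilinear, replacing the $Z_j$ one at a time by independent matrices of this kind cannot decrease $\E D^2$.

View a term of (\ref{D}) as a list of labelled directed edges $(i_j,i_{\sigma(j)})$. A second term is correlated with it only if each labelled edge is kept or reversed. The tails of the edges are distinct, so each cycle of $\sigma$ must be kept or reversed as a whole. Therefore
\[
\E D^2\le(n)_kv^k\sum_{\sigma\in S_k}L^{\#\text{cycles}(\sigma)}=(n)_kv^kk!\binom{k+L-1}k .
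\]
It remains to note that $(n)_k\le(k+1)(N)_k$ and $v^k\le CN^{-2k}$.\epf

Each $A_j$ has rank one, so $\det(z-\mathcal A)=\sum_S(-1)^{|S|}z^{N-|S|}D(A_j:j\in S)$. Substituting $A_j=\tilde A_j+P/N$ and collecting terms gives the exact expansion
\begin{equation}\label{expand}
f(z)=\sum_{k=0}^q(-1)^kT_kQ_k(z),
\end{equation}
where $T_0=1$ and
\[
T_k=\sum_{|S|=k}D(\tilde A_j:j\in S),\qquad
Q_k(z)=\sum_{l=0}^{q-k}(-1)^l\frac{(p-k)_l(N-k)_l}{l!\,N^l}z^{q-k-l}.
\]
For $k\ge1$ the summands of $T_k$ are centered and orthogonal. Put $s_l=\sqrt{(N-l)(p-l)}/N$. Lemma \ref{disc} and Maclaurin's inequality $\sum_{|S|=k}\prod_{j\in S}\kappa_j\le\binom pk\bk^k$ yield
\begin{equation}\label{Tk}
\|T_k\|_{L^2}\le C(k+1)^C\prod_{l<k}\sqrt{\bk}\,s_l .
\end{equation}

\begin{lemma}\label{lag}
Let $\mathcal I=[(1-\sqrt c)^2,(1+\sqrt c)^2]$.

(i) The zeros of all the $Q_k$ are within $o(1)$ of $\mathcal I$.

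(ii) Write $z=1+c+\zeta+c/\zeta$ with $|\zeta|>\sqrt c$. Then $Q_1(z)/Q_0(z)\to1/\zeta$ uniformly on sets at positive distance from $\mathcal I$.

(iii) For each $r<1$ there is $r_1<1$ with the following property. For large $n$, all $k<q$ and all $z=z_n(u)$ with $0<|u|\le r$, we have $Q_k(z)\ne0$ and $\sqrt{\bk}\,s_k|Q_{k+1}(z)/Q_k(z)|\le r_1$.
\end{lemma}

\pf The polynomial $Q_k(z)$ is the monic multiple of the Laguerre polynomial $L_{q-k}^{(|N-p|)}(Nz)$. Put $m_l=(N+p-2l-1)/N$. By the three-term recurrence, $Q_k(z)=\det(z-J_k)$, where $J_k$ is symmetric and tridiagonal, with diagonal $m_k,\dots,m_{q-1}$ and off-diagonal $s_{k+1},\dots,s_{q-1}$. Thus $Q_{k+1}(z)/Q_k(z)=\int(z-x)^{-1}d\nu_k(x)$, where $\nu_k$ is the spectral measure of $J_k$ at the first basis vector.

For $0\le t\le\min(1,c)$, let $m(t)=1+c-2t$ and $s(t)=\sqrt{(1-t)(c-t)}$. For $\tau\ge1$, let $K_\tau$ be the convex hull of $\{\xi+1/\xi:|\xi|=\tau\}$. We have $s(0)-s(t)\ge t$, and $K_\tau$ is convex and contains $[-2,2]$. Hence
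\begin{equation}\label{nest}
m(t)+s(t)K_\tau\subset m(0)+s(0)K_\tau .
\end{equation}
Gershgorin's theorem and (\ref{nest}) with $\tau=1$ prove (i).

Suppose that $k/N\to t$. The moments of $\nu_k$ converge to those of the semicircle law on $m(t)+s(t)[-2,2]$, which is a point mass if $s(t)=0$. Let $g_t$ be the Cauchy transform of that law. By (i),
\[
Q_{k+1}(z)/Q_k(z)=g_t(z)+o(1)/\mathrm{dist}(z,\mathcal I)
\]
uniformly on sets at positive distance from $\mathcal I$. If $s(t)>0$, then $s(t)g_t(z)=1/\xi$, where $z=m(t)+s(t)(\xi+1/\xi)$ and $|\xi|>1$. Taking $k=0$ proves (ii).

For (iii), fix $r<r'<r_1<1$ and take $\tau=\sqrt{\bk}/r'$. By (\ref{zapprox}), the points $z_n(u)$ are at distance at least $\sqrt{\bk}/C$ from $m(0)+s(0)K_\tau\supset\mathcal I$. So $\sqrt{\bk}\,|g_t(z)|\le C$, and (\ref{nest}) gives $\sqrt{\bk}\,s(t)|g_t(z)|\le r'$. The quantity in (iii) is thus at most $r'+o(1)$ whenever $k/N$ converges. A subsequence argument makes this uniform in $k$.\epf

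Next we isolate the effect of one variable $j$. Let
\[
\mathcal B_m=\sum\tilde A_{j_1}\cdots\tilde A_{j_m},
\]
where the sum is over words $j_1\cdots j_m$ that avoid the letter $j$ and have no two consecutive letters equal. For admissible $(a,b)$ and $m\ge1$, put
\[
W_m(a,b)=\sqrt N\,\rho^{-m}a^T\mathcal B_mb .
\]
The dependence on $j$ is suppressed.

\begin{lemma}\label{factor}
Near $u=0$, the function $f(z_n(u))$ is the product of $1-\Psi_j(u)$ and a function that does not depend on the permutation of column $j$. Here
\[
\Psi_j(u)=\sqrt{\omega_j}\,\psi_n(u)\sum_{m\ge1}W_m(a_j,y_j)u^m .
\]
The function $\psi_n$ is deterministic, $\psi_n(0)=0$, and the moduli of the Taylor coefficients of $\psi_n(u)-u$ have sum $O(1/n)$.
\end{lemma}

\pf Put $\alpha=1-2/N$, $\delta=(N-1)/N^2$ and $\mathcal B_0=P$. From $A_l^2=A_l$ we get $\tilde A_l^2=\alpha\tilde A_l+\delta P$. Hence, for $m\ge1$,
\[
\mathcal B_1\mathcal B_m=\mathcal B_{m+1}+\alpha\mathcal B_m+\delta\,(p-2+\mathbf 1\{m=1\})\,\mathcal B_{m-1}.
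\]
Also $\mathcal B_1=\mathcal A-A_j-(p-1)P/N$. With $w=u/\rho$, summing the recurrence and using (\ref{zn}) gives
\[
H:=\big(z_n(u)-\mathcal A+A_j\big)^{-1}=\phi\sum_{m\ge0}\mathcal B_mw^m,\qquad \phi=\frac w{1+\alpha w-\delta w^2}.
\]
Now $\det(z-\mathcal A)=\det(z-\mathcal A+A_j)(1-x_j^THy_j)$. Since $x_j\cdot y_j=1$, the last factor is $(1-\phi)(1-\Psi_j)$, with $\psi_n(u)=u/(1-2w/N-\delta w^2)$.\epf

\begin{lemma}\label{words}
Fix $s\ge1$. Uniformly in $j$, in $1\le m_1,\dots,m_s\le M$, and in deterministic admissible pairs $(a^i,b^i)$,
\[
\E\prod_{i=1}^sW_{m_i}(a^i,b^i)=\sum_{\text{pairings of }\{1,\dots,s\}}\ \prod_{\{i,l\}}\Sigma_{il}+O(\omega^{1/10}),
\]
where
\[
\Sigma_{il}=\mathbf 1\{m_i=m_l\}\Big[(a^i\cdot a^l)(b^i\cdot b^l)+\bk^{-m_i}(a^i\cdot b^l)(a^l\cdot b^i)\Big].
\]
\end{lemma}

\pf Write $\tilde A_l/\rho=\sqrt{N\omega_l}\,Z_l$, where $Z_l$ is as in Lemma \ref{perm} with $t^2=1/\kappa_l$. Expand the product as a sum over $s$ words. Their total length is at most $\Lambda=sM=O(\log^2n)$. A term in which some letter occurs exactly once has mean zero.

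\smallskip
\emph{Step 1: every letter occurs exactly twice.} In this step we allow any number $s'\le\Lambda$ of nonempty words, of total length $2v\le\Lambda$. Each word carries a factor $\sqrt N$ and an admissible pair of end vectors. The constants $C$ in this step do not depend on $s'$.

A \emph{diagram} is a matching of the $2v$ positions, with no two consecutive positions of a word matched, together with a choice of one of the four terms of (\ref{cov}) for each matched pair. We call the four types parallel, crossed, trace and quartic.

Each position has a left and a right matrix index. The chosen term groups the four indices of a pair into two \emph{blocks} of size two, or one block of size four. Form a graph whose vertices are the blocks and $2s'$ leaves, which carry the end vectors. Its $2v+s'$ edges are the links between consecutive factors of the words, and each edge carries the matrix $P$. There is no loop and no edge between two leaves. The sum over the matrix indices factors over the components of this graph.

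Consider a component with $g$ blocks, $k$ leaves and $e$ edges. Then $k$ is even, $e\ge2$, and $e-k\ge g-1$. The entries of $P$ have modulus at most one, and its absolute row sums are at most two. Keep only a spanning tree, and two leaves if $k\ge2$. This bounds the value of the component by $2^gn$ if $k=0$, and by $2^g$ if $k\ge2$. In both cases the bound is
\[
2^g\,n^{(e-k)/2}\,n^{-(e-\max(k,2))/2}.
\]
Equality $e=\max(k,2)$ holds for only three kinds of component:
\begin{itemize}
\item two blocks of size two joined by two edges, with value $N$;
\item one block of size two joined to two leaves, with value the inner product of their vectors;
\item one block of size four joined to four leaves.
\end{itemize}
Call the first two kinds \emph{standard}. The third has value at most $3/n$ in modulus, because two of its leaves are right end vectors. For every other component, $e-\max(k,2)\ge\max(1,g-3)\ge g/4$. Thus every non-standard component is bounded by $(3n^{-1/8})^gn^{(e-k)/2}$.

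Call a matched pair \emph{regular} if it is parallel or crossed and both of its blocks lie in standard components. The product of $n^{(e-k)/2}$ over all components is $n^{v-s'/2}$. A pair with letter $l$ and type $i$ carries the coefficient $N\omega_lc_i$, and $\sum_l\omega_l=1$. So a diagram with $b$ irregular pairs contributes at most $C(Cn^{-1/8})^b$, even when moduli are summed over the choices of letters.

We now count the diagrams. Let $\tau$ and $\tau+1$ be consecutive positions of a word, both in regular pairs, and let $\tau'$ be the partner of $\tau$. The edge between $\tau$ and $\tau+1$ lies in a standard component of the first kind. So the two pairs have the same type, and the partner of $\tau+1$ is $\tau'+1$ in the parallel case and $\tau'-1$ in the crossed case. A diagram is therefore determined by recording the location, partner and type of at most $s'+4b$ positions: the first positions of the words, the irregular positions, and their successors. The diagrams with $b$ irregular pairs thus contribute at most
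\begin{equation}\label{count}
C(5\Lambda^2)^{s'}\big(C\Lambda^8n^{-1/8}\big)^b .
\end{equation}

Take $s'=s$. Since $\omega\ge1/p$, the terms with $b\ge1$ have sum $O(\omega^{1/10})$. If $b=0$, the first position of a word is matched to the first position of a word (parallel) or to the last (crossed). By the rule above, the whole word is then matched with a word of the same length, forwards or backwards. It cannot be matched with itself, since some position would be matched with itself or with a neighbour. Each parallel pair has weight $\sum_l\omega_lN^2c_1=1+O(1/n)$, and each crossed pair has weight $\sum_l\omega_lN^2c_2=1/\bk+O(1/n)$. Requiring the letters to be distinct and different from $j$ changes the total by $O(\Lambda^2\omega)$. This gives the main term.

\smallskip
\emph{Step 2: some letter occurs at least three times.} Suppose that such letters occupy $h\ge3$ positions. There are at most $\Lambda^{2h}$ choices of these positions and of the pattern of equalities among them. Fix these and the letters.

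At each of the $h$ positions, write $Z_l$ as the conditional mean of $y_la_l^T-y_l'a_l'^T$, with a fresh independent copy $(a_l',y_l')$. Expanding gives $2^h$ terms. In each term the rank-one factors cut the words into $s+h$ pieces with admissible end vectors. The normalization is $N^{(s+h)/2}$ times the product of $\sqrt{\omega_l}$ over the $h$ positions. So each piece again carries a factor $\sqrt N$.

Condition on the vectors at the cuts. By (\ref{count}), the nonempty pieces together contribute at most $C(5\Lambda^2)^{s+h}$. An empty piece equals $\sqrt N\,a\cdot b$ for an admissible pair. Consecutive letters differ, so one of these two vectors is uniformly permuted independently of the other. By Lemma \ref{perm}(i) and H\"older's inequality, the product of the empty pieces has mean modulus at most $(C\Lambda)^{s+h}$.

Finally, $\sum_l\omega_l^{k/2}\le\omega^{k/6}$ for every multiplicity $k\ge3$. The total for this step is at most $\sum_{h\ge3}(C\Lambda^5)^{s+h}\omega^{h/6}=O(\omega^{1/3})$.\epf

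\noindent\textbf{Proof of part (a).} Let $\Phi_n(u)=f(z_n(u))/Q_0(z_n(u))$, with $\Phi_n(0)=1$. Fix $r<1$. By (\ref{expand}), (\ref{Tk}) and Lemma \ref{lag}, for large $n$ the function $\Phi_n$ is holomorphic on $|u|\le r$, and
\begin{equation}\label{tight}
\E\Phi_n(u)=1,\qquad \Big\|\max_{|u|\le r}|\Phi_n(u)|\Big\|_{L^2}\le\sum_{k\ge0}C(k+1)^Cr_1^k<\infty .
\end{equation}
By Montel's theorem, every subsequence has a further subsequence along which $\Phi_n$ converges in law, locally uniformly, to a random holomorphic function $\Phi$ on the unit disc. It satisfies $\Phi(0)=1$ and $\E\Phi(u)=1$. We show that $\Phi$ has no zeros.

Fix $m\ge1$, and let $\lambda_{n,m}$ be the $m$th Taylor coefficient of $\log\Phi_n$. Set $W_0=0$. By Lemma \ref{words}, the $m$th coefficient of $\log(1-\Psi_j)$ is $-\sqrt{\omega_j}\,[W_{m-1}(a_j,y_j)+o(1)]$ in $L^2$, uniformly in $j$. The same lemma gives $\E W_{m-1}^2\le2+o(1)$. Lemma \ref{factor} and the Efron--Stein inequality then give
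\[
\Var\lambda_{n,m}\le(2+o(1))\sum_j\omega_j=2+o(1).
\]

Let $\Phi^*$ be an independent copy of $\Phi$. By Fatou's lemma, every Taylor coefficient of $\log(\Phi/\Phi^*)$ has second moment at most $4$. This series therefore converges on the unit disc almost surely, so $\Phi$ and $\Phi^*$ have the same zeros. Conditionally on $\Phi^*$, a zero $u$ of $\Phi^*$ would then satisfy $\Phi(u)=0$ almost surely, contradicting $\E\Phi(u)=1$. Hence $\Phi$ is zero-free, and for every $r<1$,
\begin{equation}\label{nozero}
\Big(\min_{|u|\le r}|\Phi_n(u)|\Big)^{-1}=O_p(1).
\end{equation}
For large $n$, the map $z_n$ sends $\{0<|u|\le r\}$ onto the closed exterior of the ellipse $z_n(\{|u|=r\})$. By (\ref{zapprox}), if $r$ is close to one, this exterior contains every point at distance more than $\varepsilon\sqrt{\bk}$ from $\mathcal E(c,\bk)$.\epf

For part (b) we use the following part of a theorem of Cartan (\cite{Cartan}; see \cite[Chapter VIII]{Lang} and the statement recalled in \cite{Er96}).

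\smallskip
\emph{Fix $k\ge3$. Consider a sequence of $k$-tuples $(g_1,\dots,g_k)$ of zero-free holomorphic functions on an open disc $\Omega$, with $g_1+\dots+g_k=0$. Then there are indices $i\ne l$ and a subsequence along which $g_l/g_i$ converges locally uniformly to a holomorphic function on $\Omega$.}

\smallskip
\noindent Arguing by contradiction, we obtain for each compact $\Omega'\subset\Omega$ a constant $K$ such that every such tuple satisfies
\begin{equation}\label{cartan}
\min_{i\ne l}\ \max_{\Omega'}|g_l/g_i|\le K .
\end{equation}

\noindent\textbf{Proof of part (b).} Let $g(u)=u^qf(z_n(u))$. This is a polynomial with $g(0)\ne0$. Fix $u_0$ with $|u_0|=1$, and fix $0<\varepsilon<1/2$. By (\ref{zapprox}) and a finite covering of the circle, it suffices to show that $g$ has a zero in $\{|u-u_0|<\varepsilon\}$ with probability tending to one.

\smallskip
\emph{Step 1: Euler's transformation.} Let $\Omega$ and $\Omega'$ be the images of $\{|v|<\frac12+2\eta\}$ and $\{|v|\le\frac12+\eta\}$ under $v\mapsto u_0v/(1-v)$. For small $\eta>0$ they are discs containing the origin. On $|v|\le\frac12$ we have $|v/(1-v)|\le1$, with equality only at $v=\frac12$. So we can fix $\eta>0$ and $r<1$ such that
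\[
\Omega\subset\{|u|\le r\}\cup\{|u-u_0|<\varepsilon\}.
\]
By (\ref{nozero}), it suffices to prove that $\beta_n=\Pb(g\text{ has no zero in }\Omega)$ tends to zero.

For a power series $h=\sum_mh_mu^m$, put
\[
\mathcal L(h)=2^{-M}\sum_{m=0}^M\binom Mmu_0^mh_m .
\]
Then $2^M\mathcal L(h)$ is the coefficient of $v^M$ in $(1-v)^{-1}h(u_0v/(1-v))$. If $h$ is holomorphic on $\Omega$, Cauchy's estimate gives
\begin{equation}\label{euler}
|\mathcal L(h)|\le C(1+2\eta)^{-M}\max_{\Omega'}|h| .
\end{equation}

\emph{Step 2: eight polynomials.} Choose $j$ with $\omega_j=\omega$. Split the $n$ observations into three groups whose sizes differ by at most one. For each group, draw two independent uniform permutations of that group, labelled $0$ and $1$. For $e\in\{0,1\}^3$, rearrange column $j$ by applying permutation $e_i$ in group $i$, and leave the other columns alone. Let $A_j^e$ and $g^e$ be the resulting versions of $A_j$ and $g$. Each $g^e$ has the law of $g$.

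The matrix $A_j^e=y_j^e(x_j^e)^T$ is a sum of terms, each depending on at most two coordinates of $e$. Since $g$ is affine in the rank-one matrix $A_j$,
\[
\sum_{e\in\{0,1\}^3}(-1)^{e_1+e_2+e_3}g^e=0 .
\]
Apply the Cauchy--Schwarz inequality three times, once for each group. This shows that all eight polynomials are zero-free on $\Omega$ with probability at least $\beta_n^8$. On that event, (\ref{cartan}) and (\ref{euler}) provide $e\ne e'$ such that
\begin{equation}\label{small}
\big|\mathcal L(g^{e'}/g^e-1)\big|\le C(1+2\eta)^{-M}=o(\omega).
\end{equation}
It remains to show, for each fixed $e\ne e'$, that the left side of (\ref{small}) exceeds $\omega$ with probability tending to one. This forces $\beta_n\to0$.

\smallskip
\emph{Step 3: linearization.} Write $(a,y,\Psi)$ and $(a',y',\Psi')$ for the versions of $(a_j,y_j,\Psi_j)$ at $e$ and $e'$. By Lemma \ref{factor},
\[
g^{e'}/g^e-1=(\Psi-\Psi')/(1-\Psi).
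\]
The seminorm $\|h\|_*=\sum_{m\le M}|h_m|$ is submultiplicative and dominates $|\mathcal L(h)|$. By Lemma \ref{words}, $\|\Psi\|_*$ and $\|\Psi'\|_*$ are $O_p(M\sqrt\omega)=o_p(1)$. Therefore
\begin{equation}\label{linear}
\mathcal L(g^{e'}/g^e-1)=\sqrt\omega\sum_{m=1}^{M-1}\theta_mU_m+O_p(M^2\omega),
\end{equation}
where $\theta_m=2^{-M}\binom M{m+1}u_0^{m+1}$ and $U_m=W_m(a,y)-W_m(a',y')$.

\smallskip
\emph{Step 4: the linear term is not small.} Let $t=a\cdot y=a'\cdot y'$, and let $\chi\le2/3$ be the fraction of the three coordinates in which $e$ and $e'$ agree. Then
\[
y\cdot y'=\chi+o_p(1),\qquad a\cdot y'=\chi t+o_p(1),\qquad a'\cdot y=\chi t+o_p(1).
\]
To see the second relation, consider one group $I$. If $e$ and $e'$ agree there, then $\sum_Ia_iy_i'=\sum_Ia_iy_i$ is a sum sampled without replacement. Its mean is $t|I|/n$, and its variance is at most $\sum_ia_i^2y_i^2\le3/n$. If they differ, then given $(a,y)$ the sum $\sum_Ia_iy_i'$ has variance $O(1/n)$ and mean $|I|^{-1}\sum_Ia_i\sum_Iy_i=O_p(n^{-1/2})$. The other two relations follow in the same way.

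Consequently, with probability tending to one, for all $m$,
\[
\sigma_m^2:=2-2(a\cdot a')(y\cdot y')+2\bk^{-m}\big[t^2-(a\cdot y')(a'\cdot y)\big]\ge\tfrac12 .
\]
Condition on vectors $a,y,a',y'$ with this property. They are independent of the matrices $\mathcal B_m$. By Lemma \ref{words}, the mixed moments of any fixed order of the $U_m$ agree, up to $O(\omega^{1/10})$, with those of independent $N(0,\sigma_m^2)$ variables.

Since $\sum_m|\theta_m|\to1$, either the real parts or the imaginary parts $\vartheta_m$ of the $\theta_m$ satisfy $\sum_m\vartheta_m^2\ge1/(3M)$ for large $n$. The $s$th moment of
\[
\sum_m\vartheta_mU_m\Big/\Big(\sum_m\vartheta_m^2\sigma_m^2\Big)^{1/2}
\]
differs from that of $N(0,1)$ by $O(M^{s/2}\omega^{1/10})=o(1)$. So this ratio is asymptotically standard normal. As the $U_m$ are real, $|\sum_m\theta_mU_m|\ge1/M$ with probability tending to one. By (\ref{linear}), the left side of (\ref{small}) is then at least $\sqrt\omega/(2M)>\omega$ with probability tending to one.\epf

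\medskip\noindent\textbf{Proof of Theorem \ref{common}}

Up to an additive constant, a sorted sample is a nonnegative combination of the step vectors $(0,\dots,0,1,\dots,1)$. Over such combinations $G_j$ is additive and $S_j$ is subadditive. For a step vector with $k$ ones, $S_j^2/G_j^2=n(n-1)/(4k(n-k))\le n/4$. Hence $\kappa_j\le(n+1)/3$.

Apply Hoeffding's inequality to the $U$-statistic with kernel $\min(|x-x'|,1)$. It gives $\delta>0$ for which $\Pb(G_1<\delta)$ is exponentially small in $n$. We have
\begin{equation}\label{kup}
\kappa_1\le C\min(n,S_1^2)+n\mathbf 1\{G_1<\delta\}.
\end{equation}

Suppose that the variance is finite. Then $S_1^2$ converges in $L^1$, so (\ref{kup}) shows that $\kappa_1$ is uniformly integrable. By the law of large numbers, $\kappa_1\to\kappa_F$ in $L^1$, and hence $\bk\to\kappa_F$ in $L^1$. Also
\[
\Pb\big(\max_j\kappa_j>\varepsilon p\big)\le\varepsilon^{-1}\E\kappa_1\mathbf 1\{\kappa_1>\varepsilon p\}\to0.
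\]
Since $\sum_j\kappa_j\ge p$, condition (\ref{cond}) follows.

Suppose that the variance is infinite. Let $\mu_k=n^{-1}\sum_i|X_{i1}|^k$. Then $\mu_2\to\infty$ almost surely, and for every $L$,
\[
\mu_1\le L+\mu_2^{1/2}\big(n^{-1}\#\{i:|X_{i1}|>L\}\big)^{1/2}.
\]
Thus $\mu_1^2/\mu_2\to0$. As $G_1\le2\mu_1$ and $S_1^2\ge\mu_2-\mu_1^2$, we get $\kappa_1\to\infty$ and $\E\bk=\E\kappa_1\to\infty$. The bound $\Var\bk\le(n+1)\E\bk/(3p)$ now gives $\bk/\E\bk\to1$. The ratio in (\ref{cond}) is at most $(n+1)/(3p\bk)$, which tends to zero.

The largest modulus on $\mathcal E(c,\bk)$ is the denominator of (\ref{radius}). So (\ref{radius}) follows from Theorem \ref{edge}.

Finally, let $\Pb(|X|>t)\asymp t^{-\alpha}$ with $1<\alpha<2$. By (\ref{kup}), $\E\kappa_1\le C\E\min(X^2,n^2)+o(1)\le Cn^{2-\alpha}$. Conversely, with probability at least $n^{1-\alpha}/C$, exactly one observation has modulus $x>n$ and the moduli of the others sum to at most $Cn$. On that event $S_1^2\ge x^2/(Cn)$ and $G_1\le Cx/n$, so $\kappa_1\ge n/C$.\epf

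\medskip\noindent\textbf{Proof of Theorem \ref{spike}}

We reduce to a $d\times d$ determinant, as in \cite{Tao13}. Let $x_l,y_l$ be the vectors of the added columns, and let $\kappa_l=\|x_l\|^2$. Finite means imply that the sample Gini matrix of these columns converges to $\Gamma_0$. They also give $n^{-2}\sum_iX_{il}^2\to0$, and hence $\kappa_l=o(n)$, almost surely.

Condition on the order statistics of the first $p$ columns and on the unordered sample of added rows. Fix $\varepsilon>0$, and let $\mathcal D$ be the set of points at distance at least $\varepsilon\sqrt{\bk}$ from $\mathcal E(c,\bk)\cup\{0\}$. By Theorem \ref{edge}(a), with probability tending to one, $\mathcal G(z)=(z-\mathcal A)^{-1}$ exists on $\mathcal D$. The eigenvalues of $\hat\Gamma^+$ in $\mathcal D$ are then, with multiplicity, the zeros of
\[
\Delta_n(z)=\det\big(I_d-[x_l^T\mathcal G(z)y_m]_{l,m}\big).
\]

Fix $l,m$, and put $B=y_mx_l^T-\hat\gamma_{lm}P/N$. Then $B/\sqrt{\kappa_l}$ is a matrix as in Lemma \ref{perm}, independent of $\mathcal A$, and
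\[
x_l^T\mathcal Gy_m=\hat\gamma_{lm}N^{-1}\tr\mathcal G+\tr(\mathcal GB).
\]
Let $\tilde Q_k=z^{N-q}Q_k$, which has degree $N-k$. Differentiate $\det(z-\mathcal A+tB)$ at $t=0$ and collect terms as in (\ref{expand}). This gives
\[
\det(z-\mathcal A)\tr(\mathcal GB)=\sum_{k=0}^{\min(p,N-1)}(-1)^kT_k(B)\frac{\tilde Q_k'(z)}{N-k},\qquad
T_k(B)=\sum_{|S|=k}D\big((\tilde A_j)_{j\in S},B\big).
\]
By Lemma \ref{disc}, $T_k(B)$ satisfies (\ref{Tk}) with an extra factor $\sqrt{\kappa_l/N}=o(1)$. By Lemma \ref{lag}(i), $|\tilde Q_k'|\le C(N-k)|\tilde Q_k|$ on $\mathcal D$. Divide by $\tilde Q_0$, sum as in (\ref{tight}), and use (\ref{nozero}). We obtain $\sup_{\mathcal D}|\tr(\mathcal GB)|\to0$ in probability.

If $\bk\to\infty$, then $N^{-1}\tr\mathcal G=O_p(\bk^{-1/2})$ uniformly on $\mathcal D$, by Theorem \ref{edge}(a). So $\Delta_n\to1$ uniformly. The ellipse eventually contains the origin, and (b) follows.

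Now let $\bk\to\kappa<\infty$. By (\ref{tight}), (\ref{nozero}) and Cauchy's estimate, $N^{-1}\tr\mathcal G=\tilde Q_0'/(N\tilde Q_0)+O_p(1/N)$ uniformly on $\mathcal D$. Comparing coefficients shows that $z\tilde Q_0'/N=\tilde Q_0+(p/N)\tilde Q_1$. With $z=(1+\zeta)(1+c/\zeta)$, Lemma \ref{lag}(ii) gives $N^{-1}\tr\mathcal G\to(1+c/\zeta)/z=1/(1+\zeta)$. Hence, uniformly on $\mathcal D$ and in probability,
\[
\Delta_n(z)\to\prod_{i=1}^d\Big(1-\frac{\ell_i}{1+\zeta}\Big).
\]
The map $\zeta\mapsto z$ is conformal from $\{|\zeta|>\sqrt{c\kappa}\}$ onto the exterior of $\mathcal E(c,\kappa)$. The limit function tends to one at infinity, and its zeros in that exterior, away from $z=0$, are exactly the listed numbers. Rouch\'e's theorem proves (a).\epf

\end{document}
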